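# Active Sampling for Sequential Estimation: A Proof by Counting Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider $K$ data sources that have a common unknown parameter and, possibly, one private parameter each. Mukherjee, Tajer, Chen, and Das bounded, from below and above, the average number of adaptively chosen samples needed to bring the posterior estimation costs below given tolerances. This paper derives both bounds, in both settings, from one lemma: beyond an integrable random threshold, posterior precision is asymptotically a linear function of the sample counts, however the samples were chosen. The proof uses Bernstein's inequality, dominated convergence, and optional stopping. Two examples show that some of the original statements need correction, and the corrected forms are proved.

## 1 Introduction

### 1.1 Overview

Consider estimating $\theta$ from sources $\mathcal N(\theta,1/a_i)$ under a flat prior. After $n_i$ samples from each source $i$, the posterior variance is $1/\sum_i n_ia_i$, whatever rule selected them. To bring it below $\beta$, about $1/(\beta\max_i a_i)$ samples are therefore necessary and sufficient.

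Mukherjee, Tajer, Chen, and Das [1] extend this conclusion to general models, in which the best source depends on $\theta$ and each source may have a private parameter. We show that the same counting argument works there. The variance formula becomes approximate, but it holds for all large count vectors at once.

### 1.2 Related Literature

**Active Sampling for Estimation.** Sampling according to a current maximum likelihood (ML) estimate goes back to Chernoff [2]. Bickel and Yahav [3] developed asymptotically optimal Bayesian stopping. Yohai [4] and Atia and Aeron [5] added a choice of experiments. The conditional cost comes from [6], and Li and Zhao [7] treat a multidimensional frequentist counterpart.

The only earlier argument we know for the bounds studied here is that of [1]. It draws on three results of Atia and Aeron, a moment lemma of Bickel and Yahav, ML consistency, the Bernstein–von Mises theorem, the Cramér–Rao bound, and convergence of the sampling frequencies. We assume none of these.

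**Posterior Asymptotics.** Our main lemma is a form of Laplace's method. Miller [8] applies that method to deterministic sequences by dominated convergence, and Spokoiny [9] organizes it around the Bregman remainder of the expected log-likelihood. We use both ideas. Kujala [10] proves almost sure posterior normality for adaptive designs. Du, Nair, and Janson [11] allow arbitrarily unbalanced counts for exponential-family sources with separate parameters. Here we need a shared parameter, second moments, and an integrable threshold.

The device of an integrable last failure time is Chernoff's [2]. Drawing all samples in advance is standard for bandits [12].

### 1.3 Contributions

The following hold under the regularity conditions of Section 3.2.

- **Converse.** Theorems 1 and 5 of [1] follow from one short argument.
- **Achievability.** Theorem 3 of [1] follows from a pathwise bound. Theorem 7 of [1] is proved as stated when the shared and private parameters are orthogonal. In general it is false, and we prove it with a sharp correction factor. No relation among the tolerances is required.
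- **Bounds in probability.** Theorems 2 and 6 of [1] assert bounds with probability exactly one, which is false. We prove them with probability tending to one.

The same proof shows that a modified sampling rule is asymptotically optimal with private parameters. We do not revisit Theorem 4 of [1], a separate negative result about greedy sampling.

## 2 Active Sampling Model

There are two settings. In setting (S), the only unknown is $\phi=\theta\in\Theta$. In setting (P), it is $\phi=(\theta,\alpha_1,\dots,\alpha_K)$, with $\alpha_i\in\mathcal A_i$. For a candidate value $u$ of $\phi$, let $u^i$ be the part that governs source $i$. Thus $u^i=u_0$ in (S), and $u^i=(u_0,u_i)$ in (P).

Source $i$ has density $f_i(x\mid u^i)$, and $\lambda_i=\log f_i$. The prior density $\pi$ is a product over the coordinates. As in the theorems of [1], $\mathbb P$ and $\mathbb E$ refer to a fixed true value $\phi$.

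We draw independent i.i.d. *streams* $X_{i,1},X_{i,2},\dots$ in advance, and the $k$th selection of source $i$ reveals $X_{i,k}$. A procedure may randomize, using variables independent of the streams.

Let $n=(n_1,\dots,n_K)$ be the current counts, and put $n_0=n_1+\dots+n_K$. The selection probabilities cancel in Bayes' formula, so the posterior density is proportional to $\pi(u)e^{L_n(u)}$, where
$$
L_n(u)=\sum_{i=1}^K L_{i,n_i}(u^i),\qquad L_{i,k}(w)=\sum_{s=1}^k\lambda_i(X_{i,s}\mid w).
$$
Given the streams, the posterior depends on the procedure only through $n$. An ML estimate is any maximizer of $L_n$.

## 3 Problem Statements

### 3.1 Estimation Constraints

Let $\nu_n$ and $\mathsf C_n$ be the posterior mean and variance of $\theta$. A procedure stops at a time $T$, with counts $n$, and reports $\hat\theta\in\Theta$. In (S), it is *admissible* if its posterior squared error satisfies
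$$
\mathsf C_n+(\hat\theta-\nu_n)^2\le\beta. \tag{1}
$$

In (P), let $\mathsf D_{i,n}(y)$ be the posterior variance of $\alpha_i$ given $\theta=y$. Admissibility now also requires estimates of the $\alpha_i$ whose posterior squared errors, given $\theta=\hat\theta$, are at most $\beta_i$. Conditional means minimize these errors, so the requirement is
$$
\mathsf D_{i,n}(\hat\theta)\le\beta_i\qquad(1\le i\le K). \tag{2}
$$

The goal is to minimize $\mathbb E[T]$. We write $\beta_{\max}$ and $\beta_{\min}$ for the largest and smallest tolerances.

### 3.2 Technical Assumptions

The following are in force throughout.

- **B1.** The sets $\Theta$ and $\mathcal A_i$ are compact intervals, and $\phi$ is an interior point. The prior is bounded, and it is continuous and positive at $\phi$.
- **B2.** The support of $f_i(\cdot\mid w)$ does not depend on $w$. The function $\lambda_i(x\mid\cdot)$ is twice differentiable. Its gradient and Hessian have norm at most $M(x)$, where $\mathbb E\,e^{\delta M(X_{i,1})}<\infty$ for some $\delta>0$.
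- **B3.** The Fisher information $J_i(w)=-\int\nabla^2\lambda_i(x\mid w)f_i(x\mid w)\,dx$ is continuous and positive definite.
- **B4.** For $w\ne\phi^i$, the distributions $f_i(\cdot\mid w)$ and $f_i(\cdot\mid\phi^i)$ differ.

These compare with assumptions A1–A6 of [1] as follows. B2 allows bounded derivatives, as in A3, and also covers Gaussian sources. Interiority, regularity of the prior, and nonsingularity are not listed in [1]. They are the usual conditions for the posterior asymptotics invoked there.

B4 replaces the distinguishability assumption A6, which cannot hold as printed because it would make a Kullback–Leibler divergence negative. In (P), we read distinguishability jointly in $(\theta,\alpha_i)$. Distinguishing each coordinate separately would allow sources that depend only on $\theta+\alpha_i$, from which $\theta$ cannot be learned.

Let $a_i$ and $b_i$ be the diagonal entries of $J_i(\phi^i)$ for $\theta$ and $\alpha_i$. The *efficient information* for $\theta$ is $\tilde a_i=a_i$ in (S), and
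$$
\tilde a_i=\min_{s\in\mathbb R}\ (1,s)\,J_i(\phi^i)\,(1,s)^{\mathsf T}
$$
in (P). Put $\rho=\max_i a_i/\tilde a_i\ge1$. Then $\rho=1$ exactly when the parameters are *orthogonal*, meaning that every $J_i(\phi^i)$ is diagonal. This is the case in the Gaussian mean–variance examples of [1].

## 4 Active Sampling for Shared Parameters

### 4.1 Decision Rules

The procedure of [1] samples a source with the largest Fisher information at the current ML estimate. It stops once $\mathsf C_n\le\beta$ and reports $\nu_n$.

### 4.2 Performance Guarantees

Let $V_\beta=1/(\beta\max_i a_i)$.

**Theorem 1 (Converse).** *Let $0<h<1$. For all sufficiently small $\beta$, every admissible procedure satisfies $\mathbb E[T]\ge(1-h)V_\beta$.*

*Proof.* See Appendix B.

**Theorem 2 (Achievability).** *For each $\varepsilon>0$ there is an integrable random variable $N_\varepsilon$ such that, almost surely, the procedure of Section 4.1 satisfies*
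$$
T\le(1+\varepsilon)V_\beta+N_\varepsilon\qquad\text{for all }\beta>0.
$$

*Proof.* See Appendix C.

These give Theorems 1 and 3 of [1], and hence $\mathbb E[T]/V_\beta\to1$. Theorem 2 also shows that the bound $T\le V_\beta+h/\beta+1$ of [1, Theorem 2] holds for all $\beta$ below a positive *random* threshold.

## 5 Active Sampling for Shared and Private Parameters

### 5.1 Decision Rules

For a probability vector $q$ on the sources, define
$$
V_0(q)=\frac1{\beta\sum_iq_ia_i},\qquad V_i(q)=\frac1{\beta_iq_ib_i},\qquad F(q)=\sum_{j=0}^KV_j(q).
$$
Let $q^*$ minimize $F$, and put $W=F(q^*)$. Let $V_{\max}$ and $V_{\min}$ be the largest and smallest of the $V_j(q^*)$.

The procedure of [1] evaluates $a_i$ and $b_i$ at the current ML estimate. It then draws the next source from the minimizer $q^{(t)}$ of the resulting version of $F$. It stops once (1) and (2) hold with $\hat\theta=\nu_n$.

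### 5.2 Performance Guarantees

Define $\tilde V_0$ like $V_0$, with $\tilde a_i$ in place of $a_i$, and set
$$
\tilde F=\max(\tilde V_0,V_1,\dots,V_K),\qquad V^*=\min_q\tilde F(q).
$$
Since $F\le(K+1)\tilde F$, we have $V^*\ge W/(K+1)$. The next theorem therefore implies [1, Theorem 5].

**Theorem 3 (Converse).** *Let $0<h<1$. For all sufficiently small $\beta_{\max}$, every admissible procedure satisfies $\mathbb E[T]\ge(1-h)V^*$.*

*Proof.* See Appendix B.

**Theorem 4 (Achievability).** *As $\beta_{\max}\to0$, the procedure of Section 5.1 satisfies*
$$
\mathbb E\big[(T-\rho V_{\max})_+\big]=o(W).
$$

*Proof.* See Appendix D.

In particular, $\limsup\mathbb E[T]/W\le\rho$. For $\rho=1$ this is [1, Theorem 7], whose bound is $\frac1{K+1}+h$ for some $h\in(0,1)$: take $h=K/(K+1)$.

Evaluating $F$ at the uniform vector shows that $W=O(1/\beta_{\min})$. For $\rho=1$ and any $h>0$, Markov's inequality then gives
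$$
\mathbb P\{T\le V_{\max}+h/\beta_{\min}\}\to1.
$$
Since $V_{\min}\le W/(K+1)$, this event is contained in the event of [1, Theorem 6].

**Theorem 5 (Optimality).** *If the sampling rule uses $\tilde F$ in place of $F$, then $\mathbb E[T]/V^*\to1$ as $\beta_{\max}\to0$.*

*Proof.* See Appendix D.

## 6 Examples

Both examples satisfy B1–B4 with bounded derivatives.

### 6.1 The Bounds Do Not Hold with Probability One

Take one Bernoulli$(\theta)$ source, a uniform prior on $[1/8,7/8]$, and $\theta=1/4$. Then $\beta V_\beta=3/16$.

Along the sequence $0,1,0,1,\dots$, the posterior after $t$ samples is a $\mathrm{Beta}(\lfloor t/2\rfloor+1,\lceil t/2\rceil+1)$ law with exponentially small tails removed. Its variance is asymptotic to $1/(4t)$, so $\beta T\to1/4$ along this sequence. Every finite initial segment has positive probability. Thus [1, Theorem 2] fails for $h<1/16$ and all small $\beta$.

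Now append to each observation an independent Bernoulli$(\alpha_1)$ variable, with the same prior and true value, and take $\beta_1=\beta$. Then $W/2=V_{\max}=V_{\min}=3/(16\beta)$. The same argument refutes [1, Theorem 6] for $h<1/32$.

### 6.2 The Factor $\rho$ Is Needed

Let source $i$ emit two independent Bernoulli variables with means $\theta$ and $\theta+\alpha_i$. Give every parameter a uniform prior on $[1/8,3/8]$ and true value $1/4$. Then $a_i=28/3$, $b_i=4$, and $\tilde a_i=16/3$, so $\rho=7/4$.

With $\beta_i=\sqrt\beta$, we have $\beta W\to3/28$ and $\beta V^*\ge3/16$. By Theorem 3, every family of admissible procedures satisfies
$$
\liminf\mathbb E[T]/W\ge7/4.
$$
This exceeds $\frac1{K+1}+h$ for every $h<1$, so [1, Theorem 7] fails. It also shows that the factor $\rho$ in Theorem 4 is attained.

## 7 Conclusions

Once the samples are drawn in advance, the estimation constraints become approximately linear inequalities in the counts. The converse states that these inequalities must hold at stopping. Achievability bounds the time a sampling rule takes to satisfy them.

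## Appendix A: Useful Lemmas

Positive constants $c$, and the constants in $O(\cdot)$, are nonrandom and depend only on the model and $\phi$. Define the Kullback–Leibler divergence, its Bregman remainder, and the centered log-likelihood by
$$
\begin{aligned}
G_i(w)&=\mathbb E\big[\lambda_i(X_{i,1}\mid\phi^i)-\lambda_i(X_{i,1}\mid w)\big],\\
B_i(w,w')&=G_i(w)-G_i(w')-\nabla G_i(w')\cdot(w-w'),\\
Z_{i,k}(w)&=L_{i,k}(w)-L_{i,k}(\phi^i)+kG_i(w).
\end{aligned}
$$
The function $G_i$ attains its minimum $0$ at the interior point $\phi^i$, so $B_i(\cdot,\phi^i)=G_i$.

**Lemma 1.** *As $w,w'\to\phi^i$,*
$$
B_i(w,w')=\tfrac12(w-w')^{\mathsf T}J_i(\phi^i)(w-w')+o(|w-w'|^2).
$$
*Moreover, $B_i(w,w')\ge c|w-w'|^2$ for every $w$, provided that $w'$ is close enough to $\phi^i$.*

*Proof.* By B2, we may differentiate twice under the expectation. Changing measure from $w$ to $\phi^i$ gives
$$
\|\nabla^2G_i(w)-J_i(w)\|\le\mathbb E\big[M\,(e^{M|w-\phi^i|}-1)\big]\to0\qquad(w\to\phi^i).
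$$
Taylor's formula and B3 give the expansion, and hence the lower bound when $w$ and $w'$ lie in a small ball about $\phi^i$.

Outside that ball, $G_i$ is bounded away from zero by B4 and compactness. The lower bound there follows because $|w-w'|$ is bounded and $B_i(\cdot,w')\to G_i$ uniformly as $w'\to\phi^i$. ∎

**Lemma 2.** *There is a positive integer $N$, determined by the streams, with $\mathbb E[N]<\infty$ and the following property. Put $e_k=N+k^{3/4}$. For all $i$, $k\ge0$, $w$, and $w'$,*
$$
|Z_{i,k}(w)|=O(e_k),\qquad|\nabla Z_{i,k}(w)-\nabla Z_{i,k}(w')|=O(e_k|w-w'|+1). \tag{3}
$$

*Proof.* Bernstein's inequality for sub-exponential variables [13, Section 2.8] gives, uniformly over functions $g$ with $|g|\le M$,
$$
\mathbb P\Big\{\Big|\sum_{s\le k}\big(g(X_{i,s})-\mathbb Eg(X_{i,1})\big)\Big|>k^{3/4}\Big\}\le2e^{-c\sqrt k}.
$$
For each $k\ge1$, take a $1/k$-net of the parameter set of source $i$, with $O(k^2)$ points. Apply the inequality to $M$, to the coordinates of $\nabla\lambda_i(\cdot\mid\phi^i)$, and to the coordinates of
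$$
\frac{\nabla\lambda_i(\cdot\mid w)-\nabla\lambda_i(\cdot\mid w')}{|w-w'|}
$$
for distinct net points $w,w'$. Let $N-1$ be the last $k$ at which any of these deviations occurs for any source, with $N=1$ if none does. Then
$$
\mathbb E[N]\le1+\sum_kO\big(k^5e^{-c\sqrt k}\big)<\infty.
$$

Both the supremum norm and the Lipschitz constant of $\nabla Z_{i,k}$ are at most
$$
\sum_{s\le k}M(X_{i,s})+k\,\mathbb EM(X_{i,1})=O(\max(k,N)).
$$
Since $Z_{i,k}(\phi^i)=0$, this proves (3) for $k<N$.

For $k\ge N$, it shows that moving a point to the net changes $\nabla Z_{i,k}$ by $O(1)$. The second bound in (3) therefore extends from the net to all points. The first follows by integration, since $|\nabla Z_{i,k}(\phi^i)|=O(k^{3/4})$. ∎

For the main lemma, put $m(n)=n_0$ in (S) and $m(n)=\min_i n_i$ in (P).

**Lemma 3.** *For each $\varepsilon>0$ there is a nonrandom integer $A$ such that the following hold for every $n$ with $m(n)\ge AN$. Every ML estimate is within $\varepsilon$ of $\phi$, and*
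$$
\Big|\,\mathsf C_n\sum_{i=1}^Kn_i\tilde a_i-1\Big|\le\varepsilon. \tag{4}
$$
*In (P), for every $i$ and every $y\in\Theta$ with $|y-\nu_n|\le1/A$, also*
$$
|\,\mathsf D_{i,n}(y)\,n_ib_i-1|\le\varepsilon. \tag{5}
$$

*Proof.* The argument is deterministic. Take any sequence of streams satisfying (3), with counts $n$, ML estimates $v$, and points $y$, along which $m/N\to\infty$ and $y-\nu_n\to0$. It suffices to show that all the errors tend to zero, because counterexamples for $A=1,2,\dots$ would form such a sequence.

Put $\eta=N/m+m^{-1/4}$, so that $\eta\to0$. If source $i$ depends on coordinate $j$, then $n_j\ge\max(n_i,m)$, and hence
$$
e_{n_i}\le\eta\,n_j. \tag{6}
$$

*Step 1: the maximizer.* From $L_n(v)\ge L_n(\phi)$, Lemma 1, and (3),
$$
c\,n_0(v_0-\theta)^2\le\sum_in_iG_i(v^i)\le\sum_iZ_{i,n_i}(v^i)=O(\eta n_0).
$$
Thus $v_0\to\theta$. In (P), suppose that $y'\to\theta$ and that $\zeta$ maximizes $L_{i,n_i}(y',\cdot)$. Comparing $\zeta$ with $\alpha_i$ gives
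$$
c(\zeta-\alpha_i)^2\le G_i(y',\zeta)\le G_i(y',\alpha_i)+O(\eta)\to0. \tag{7}
$$
Taking $(y',\zeta)=(v_0,v_i)$ shows that $v\to\phi$. In both settings, $v$ is eventually interior, so $\nabla L_n(v)=0$.

*Step 2: the shared parameter.* Write $u=v+d$ with $d_j=z_j/\sqrt{n_j}$. This scaling and (6) give
$$
\sum_in_i|d^i|^2=|z|^2,\qquad\sum_ie_{n_i}|d^i|^2\le K\eta|z|^2,\qquad|d^i|\le\eta|z|.
$$
Subtract the vanishing linear term $\nabla L_n(v)\cdot d$, and integrate the second bound in (3) from $v^i$ to $u^i$. This yields
$$
L_n(u)-L_n(v)=-\sum_in_iB_i(u^i,v^i)+O\big(\eta(|z|^2+|z|)\big). \tag{8}
$$

Define a symmetric matrix $H_n$ by
$$
z^{\mathsf T}H_nz=\sum_in_i\,(d^i)^{\mathsf T}J_i(\phi^i)\,d^i.
$$
Because $\sum_in_i|d^i|^2=|z|^2$, its eigenvalues lie in a fixed compact subset of $(0,\infty)$.

The unnormalized posterior density of $z$ is $\pi(u)e^{L_n(u)-L_n(v)}$, extended by zero outside the parameter set. By (8) and Lemma 1, it is eventually $O(e^{-c|z|^2/2})$. For each fixed $z$, it differs from $\pi(\phi)e^{-z^{\mathsf T}H_nz/2}$ by $o(1)$.

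Apply dominated convergence with the weights $1$, $z_0$, and $z_0^2$. The posterior mean of $z_0$ is $o(1)$, so $\nu_n\to\theta$. Its variance is $n_0\mathsf C_n=(1+o(1))(H_n^{-1})_{00}$. This proves (4), because
$$
\frac1{(H_n^{-1})_{00}}=\min_{z:\,z_0=1}z^{\mathsf T}H_nz=\frac1{n_0}\sum_in_i\tilde a_i.
$$

*Step 3: the private parameters.* We now know that $y\to\theta$. Let $\zeta$ maximize $L_{i,n_i}(y,\cdot)$. By (7), $\zeta\to\alpha_i$, so the derivative in the private coordinate eventually vanishes at $\zeta$.

For $w'=(y,\zeta)$ and $w=(y,\zeta+z/\sqrt{n_i})$, the calculation leading to (8) gives
$$
L_{i,n_i}(w)-L_{i,n_i}(w')=-n_iB_i(w,w')+O\big(\eta(z^2+|z|)\big).
$$
By Lemma 1, this tends to $-b_iz^2/2$ and is eventually at most $O(1)-cz^2/2$. Dominated convergence, as in Step 2, gives $n_i\mathsf D_{i,n}(y)\to1/b_i$. ∎

The last lemma is needed only for the randomized rules of Section 5.

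**Lemma 4.** *Let $R$ start at zero and have adapted increments in $[0,\gamma]$, with conditional means at least $1/V$. Let $\tau$ be the first time that $R\ge x>0$. Then*
$$
\mathbb E[(\tau-xV)_+]\le V\big(\gamma+\sqrt{\gamma(x+\gamma)}\big).
$$

*Proof.* Let $Q$ be the running sum of the conditional means, and put $s=\min(\tau,k)$. The conditional variance of each increment is at most $\gamma$ times its conditional mean. Optional stopping therefore gives
$$
\mathbb E[(Q_s-R_s)^2]\le\gamma\,\mathbb E[Q_s]=\gamma\,\mathbb E[R_s]\le\gamma(x+\gamma).
$$
Also, $s/V\le Q_s\le x+\gamma+|Q_s-R_s|$. Apply the Cauchy–Schwarz inequality and let $k\to\infty$. ∎

## Appendix B: Proof of Theorems 1 and 3

In (S), put $\tilde F=\tilde V_0$, so that $V^*=V_\beta$. Take $A$ from Lemma 3 with $\varepsilon=h/2$.

Define a random variable $\xi$ as follows. In (S), it is the minimum of $\mathsf C_n$ over $n_0<AN$. In (P), it is the minimum of $\mathsf D_{i,n}(y)$ over all $i$, $n_i<AN$, and $y\in\Theta$.

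Each of these variances is positive. Moreover, $\mathsf D_{i,n}(y)$ is continuous in $y$ and depends on $n$ only through $n_i$. Hence $\xi>0$ almost surely. It depends on neither the procedure nor the tolerances.

Suppose that $\beta_{\max}<\min(\xi,A^{-2})$ and that an admissible procedure stops with counts $n$. The constraints force $m(n)\ge AN$ and $|\hat\theta-\nu_n|\le1/A$. Lemma 3 then gives
$$
\beta\sum_in_i\tilde a_i\ge1-\varepsilon\qquad\text{and, in (P),}\qquad\beta_in_ib_i\ge1-\varepsilon\ \text{ for all }i.
$$
These inequalities say that $T\ge(1-\varepsilon)\tilde F(n/T)$, so $T\ge(1-\varepsilon)V^*$. Thus, for $\beta_{\max}<A^{-2}$,
$$
\mathbb E[T]\ge(1-\varepsilon)\,V^*\,\mathbb P\{\xi>\beta_{\max}\}.
$$
The probability tends to one as $\beta_{\max}\to0$. ∎

## Appendix C: Proof of Theorem 2

By continuity, a source that maximizes the Fisher information at a point close enough to $\theta$ also maximizes it at $\theta$. Use Lemma 3 to choose $A$ so that, from time $AN$ onward, the ML estimate is this close and (4) holds.

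Every later sample comes from a best source. Hence, at any time $t>AN$,
$$
\mathsf C_n\le\frac{1+\varepsilon}{(t-AN)\max_ia_i}.
$$
The right side is at most $\beta$ once $t\ge AN+(1+\varepsilon)V_\beta$. Take $N_\varepsilon=AN+1$. ∎

## Appendix D: Proof of Theorems 4 and 5

Fix $0<\varepsilon<1$, and let sampling continue past $T$. If every estimated information is within a factor $\kappa$ of its true value, then the estimated objective is within a factor $\kappa$ of $F$. In that case,
$$
F(q^{(t)})\le\kappa^2W. \tag{9}
$$
By B3 and compactness, (9) holds at all times for some fixed $\kappa$. By Lemma 3, we can choose $A$ so that, whenever $m(n)\ge AN$, it holds with $\kappa^2=1+\varepsilon$, and (4) and (5) hold too. Let $\sigma$ be the first time that $m(n)\ge AN$.

*The time $\sigma$ is negligible.* Condition on the streams. This fixes $N$ and leaves the selection probabilities given the past unchanged. By (9), source $i$ is always selected with probability at least $1/(\kappa^2\beta_ib_iW)$. Summing the expected waiting times gives
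$$
\mathbb E[\sigma]\le A\,\mathbb E[N]\,\kappa^2W\sum_i\beta_ib_i=o(W).
$$

*The allocation after $\sigma$.* Let $q=q^{(t)}$ with $t\ge\sigma$. Each $1/V_j$ is linear, so $V_j\big(\frac{q+q^*}2\big)$ is the harmonic mean of $V_j(q)$ and $V_j(q^*)$. Therefore
$$
\sum_{j=0}^K\frac{(V_j(q)-V_j(q^*))^2}{V_j(q)+V_j(q^*)}=F(q)+W-2F\Big(\frac{q+q^*}2\Big)\le\varepsilon W.
$$
Each denominator is at most $3W$. Hence, for every $j$,
$$
V_j(q)\le V:=V_{\max}+\sqrt{3\varepsilon}\,W. \tag{10}
$$

*Counting.* Let $n_i'$ count the samples taken from source $i$ after time $\sigma$, and set
$$
R^0=\beta\sum_in_i'a_i,\qquad R^i=\beta_in_i'b_i,\qquad x=\rho(1+\varepsilon).
$$
Let $\tau_j$ be the number of steps after $\sigma$ until $R^j\ge x$. Since $\tilde a_i\ge a_i/\rho$, bounds (4) and (5) show that all constraints hold once every $R^j\ge x$. Thus $T\le\sigma+\max_j\tau_j$.

The increments of $R^j$ are $O(\beta_{\max})$. Their conditional means are $1/V_j(q^{(t)})$, which is at least $1/V$ by (10). Lemma 4 gives
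$$
\mathbb E[(T-xV)_+]\le\mathbb E[\sigma]+\sum_{j=0}^K\mathbb E[(\tau_j-xV)_+]=o(W).
$$
Since $xV=\rho V_{\max}+O(\sqrt\varepsilon)\,W$ and $\varepsilon$ is arbitrary, Theorem 4 follows.

For Theorem 5, replace $F,W,V_0,a_i,\rho$ by $\tilde F,V^*,\tilde V_0,\tilde a_i,1$. The harmonic-mean step is now unnecessary, because (9) directly bounds every term by $V=(1+\varepsilon)V^*$. The other steps give $\limsup\mathbb E[T]/V^*\le1$, and Theorem 3 supplies the matching lower bound. ∎
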